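# Fast Rates for Support Vector Machines Without Parameter Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known optimal rates for support vector machines (SVMs) need a regularization parameter or kernel width that is matched to the distribution or selected with the help of the labels. We show that for the hinge loss this step can be omitted. In dimension $d\le4$ we use the kernel $(h^2+|x-x'|^2)^{-d/4}$, with $h$ and the regularization parameter depending only on $n$ and $d$. Under the strong density assumption, this one SVM attains the rates of Audibert and Tsybakov, up to logarithms, for all Hölder exponents $s\le1$ and all noise exponents. For arbitrary dimensions and marginals we apply the one-dimensional kernel to ranks of the inputs. The resulting SVM is universally consistent, and it is minimax optimal up to logarithms simultaneously for all Tsybakov exponents, margin-noise exponents and positive box dimensions of the decision boundary. Sobolev SVMs with $\lambda_n=n^{-\alpha}$ and least squares SVMs with label-independent parameters cannot adapt in this way. The proofs rest on a maximum principle, which bounds the distance between the empirical and the infinite sample SVM in the supremum norm.

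## 1 Introduction

In binary classification we observe a training set $T=((x_1,y_1),\dots,(x_n,y_n))$ of independent samples from an unknown distribution $P$ on $X\times Y$, where $Y:=\{-1,1\}$. New inputs are labelled by the sign of a function computed from $T$. Write $\eta(x):=P(y=1|x)$ and $\theta:=2\eta-1$. The misclassification probability of $f:X\to\mathbb R$ exceeds the Bayes risk by

$$\mathcal E_P(f):=\int_{\{\operatorname{sign}f\ne\operatorname{sign}\theta\}}|\theta|\,dP_X .$$

How fast this quantity can decrease depends on the amount of label noise, which is commonly measured as follows (see [1, 2]).

**Definition 1.** *$P$ has* noise exponent $q\in[0,\infty)$ *if, for some constant $c$ and all $t>0$,*

$$P_X(|\theta|\le t)\le c\,t^q. \tag{1}$$

Let $H$ be the reproducing kernel Hilbert space (RKHS) of a bounded kernel $k$ on $X$. For $\lambda>0$ and a distribution $Q$ on $X\times Y$ put

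$$f_{Q,\lambda}:=\arg\min_{f\in H}\ \lambda\|f\|_H^2+\mathbb E_Q\,(1-yf(x))_+ .$$

We identify $T$ with its empirical measure. Then $f_{T,\lambda}$ is the SVM without offset, and $f_{P,\lambda}$ is its infinite sample version.

Steinwart and Scovel [3] proved fast rates for $\lambda_n=n^{-\alpha}$ and applied them to Sobolev kernels under a geometric noise condition. Their best $\alpha$ depends on unknown exponents of $P$, and they left open how to find it [3, Remark 1]. Later work resolves this difficulty by changing the algorithm. One can select the parameters on a validation set [4, 5], or replace the squared norm by a different penalty [6, 7].

The aim of this work is to show that the unchanged SVM adapts by itself, provided that its kernel is much rougher than those in [3]. The following heuristic leads to the right kernel. In a Sobolev space of order $\ell$ on $\mathbb R^d$, changing the prediction on a ball of radius $r$ costs about $\lambda r^{d-2\ell}$. Label noise in that ball changes the empirical risk by about $(r^d/n)^{1/2}$. These two quantities agree *for all $r$ at once* precisely when $\ell=d/4$ and $\lambda=n^{-1/2}$. A slightly larger $\lambda$ should therefore make the SVM follow the significant evidence, and ignore the noise, on every scale. The space of order $d/4$ is not an RKHS, because its kernel $|x-x'|^{-d/2}$ is singular. We remove the singularity at about the spacing of the sample.

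Section 2 states the results and compares them with earlier work. Section 3 collects three known facts. Section 4 contains the maximum principle and the deterministic analysis of the SVM, and Section 5 completes the proofs of the upper bounds. The lower bounds are proved in the appendix.

## 2 Definitions and Results

We begin with the kernel and its parameters. Throughout, $n\ge2$ and $|\cdot|$ is the Euclidean norm.

**Definition 2.** *Let $m\in\{1,2,3,4\}$, let $u:X\to[0,1]^m$ be measurable, and let $h>0$. The* critical kernel *is*

$$k(x,x'):=\big(h^2+|u(x)-u(x')|^2\big)^{-m/4}.$$

*The pair $(h,\lambda)$ is* $c_*$-admissible *if*

$$h\le\tfrac12,\qquad nh^m\ge c_*\log n,\qquad c_*h^{m/2}\log(1/h)\le\lambda\le1 .$$

This inverse multiquadric kernel is a mixture of Gaussian kernels and hence positive definite. For every $c_*$, the choice

$$h_n:=\Big(\frac{\log^{3/2}n}{n}\Big)^{1/m},\qquad \lambda_n:=\frac{\log^2n}{\sqrt n} \tag{2}$$

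is $c_*$-admissible for all large $n$.

Our first theorem concerns $u(x)=x$. For $X\subset[0,1]^d$ we call $P_X$ *$A$-regular* if every ball of radius $r$ has mass at most $Ar^d$, and every ball of radius $r\le1$ with center in $X$ has mass at least $r^d/A$. If $X$ is the support of $P_X$, this follows from the strong density assumption of [8].

**Theorem 1.** *Let $m=d\le4$, $X\subset[0,1]^d$ and $u(x)=x$, and let $P_X$ be $A$-regular. There are constants $c_*,C$ depending only on $A$ such that, for $c_*$-admissible $(h,\lambda)$, the following holds with probability at least $1-e^{-nh^d/100}$. We have*

$$\|f_{T,\lambda}-f_{P,\lambda}\|_\infty\le C\lambda^{-1}h^{d/2}\log(1/h),$$

*and for every $1$-Lipschitz $\phi:\mathbb R^d\to[-1,1]$ and every $r\ge\lambda^{2/d}$,*

$$\mathcal E_P(f_{T,\lambda})\le\int_{\{|\phi|<r\}}|\theta|\,dP_X+C\int_{\{|\phi|\ge r/2\}}\Big(\frac{C\lambda}{|\phi|^{d/2}}-\theta\operatorname{sign}\phi\Big)_+dP_X . \tag{3}$$

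One may think of $\phi$ as the signed distance to the decision boundary. Under (2), the threshold $\lambda|\phi(x)|^{-d/2}$ is then, up to logarithms, the standard deviation of the average label in the largest ball around $x$ that avoids the boundary. So (3) describes a classifier that uses the right bandwidth at each point.

To obtain rates we need a condition on the geometry of $P$. Let $X_\pm:=\{\pm\theta>0\}$. Put $\Delta(x):=\min\{1,\operatorname{dist}(x,X_\mp)\}$ for $x\in X_\pm$, and $\Delta(x):=0$ otherwise. The next notion is from [4, Chap. 8].

**Definition 3.** *$P$ has* margin-noise exponent $\beta\in(0,\infty)$ *if, for some constant $c$ and all $r>0$,*

$$\int_{\{\Delta<r\}}|\theta|\,dP_X\le c\,r^\beta . \tag{4}$$

In the corollaries, $C$ depends only on $d$ and on the exponents and constants in the assumptions.

**Corollary 1.** *In the setting of Theorem 1, use the parameters (2).*

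*(i) If $\eta$ is Hölder continuous on $\mathbb R^d$ with exponent $s\in(0,1]$, and $P_X(0<|\theta|\le t)\le ct^q$ for all $t>0$, then*

$$\mathbb E\,\mathcal E_P(f_{T,\lambda_n})\le C\Big(\frac{\log^4n}{n}\Big)^{\frac{s(q+1)}{2s+d}} .$$

*(ii) Under (1) and (4), the same bound holds with exponent $\frac{\beta(q+1)}{2\beta+d(q+1)}$.*

The exponent in (i) is that of the optimally tuned plug-in rule of [8, Thm. 3.3]. It is minimax optimal for $0<sq\le d$ by [8, Thm. 3.5], and for $s(q-1)>d$ the rate is faster than $1/n$.

We now remove the restrictions on $d$ and $P_X$. Let $X=[0,1)^d$. Interleaving the binary digits of the coordinates defines a total order $\preceq$ on $X$ in which every half-open dyadic cube is an interval. The *rank SVM* uses the critical kernel with $m=1$ and

$$u(x):=\tfrac1n\,\#\{i:x_i\preceq x\}.$$

This kernel does not depend on the labels. If $P_X$ has atoms, we break ties by attaching an independent uniform number to each training and test input, and the risk is averaged over the number attached to the test input.

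Let $\mathcal G_N$ be the set of functions $g:X\to Y$ that are constant on the parts of a partition of $X$ into at most $N$ order intervals. It contains all classifiers given by a partition into $N$ dyadic cubes of arbitrary sizes.

**Theorem 2.** *There are absolute constants $c_*,C$ with the following property. For every $d$, every distribution $P$ on $[0,1)^d\times Y$ and every $c_*$-admissible $(h,\lambda)$, the rank SVM satisfies, with probability at least $1-e^{-nh/100}$,*

$$\mathcal E_P(f_{T,\lambda})\le C\inf_{N\ge1,\ g\in\mathcal G_N,\ 0<t\le1}\Big(\mathcal E_P(g)+t\,P_X(|\theta|<t)+\frac{N\lambda^2}{t}\Big). \tag{5}$$

Call a cube *mixed* if it meets both $X_+$ and $X_-$ in sets of positive $P_X$-measure. For $0<\varrho\le d$, let $\mathcal P_c(q,\beta,\varrho)$ consist of the distributions that satisfy (1) and (4) and have at most $c2^{j\varrho}$ mixed dyadic cubes of side $2^{-j}$ for all $j\ge0$. Thus $\varrho$ bounds the box dimension of the decision boundary. For $c\ge1$ the value $\varrho=d$ is no restriction.

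**Corollary 2.** *The rank SVM with the parameters (2) is universally consistent. Moreover, for all $c,q,\beta,\varrho$,*

$$\sup_{P\in\mathcal P_c(q,\beta,\varrho)}\mathbb E\,\mathcal E_P(f_{T,\lambda_n})\le C\Big(\frac{\log^4n}{n}\Big)^{\vartheta},\qquad \vartheta:=\frac{\beta(q+1)}{\beta(q+2)+\varrho(q+1)} .$$

*If $c$ is large enough, every classifier has worst-case expected excess risk at least $n^{-\vartheta}/C$ on this class.*

The last theorem shows that neither the kernels of [3] nor the least squares loss give such results. Let $\mathcal H_s$ be the set of distributions with uniform marginal on $[0,1)^d$ and $|\eta(x)-\eta(x')|\le|x-x'|^s$.

**Theorem 3.** *(i) Let $H$ be the Sobolev space of integer order $\ell>d/2$ on the unit cube. Let $\lambda_n=n^{-\alpha}$ with $\alpha>0$, and let $c$ be large enough. Unless*

$$\alpha=\frac{\beta+2\ell}{2\beta+d},$$

*the worst-case expected excess risk of the SVM on $\mathcal P_c(0,\beta,d)$ exceeds the optimal rate $n^{-\beta/(2\beta+d)}$ by a positive power of $n$.*

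*(ii) Let $f_T(x)=\sum_iW_iy_i$, where the weights are measurable functions of $x,x_1,\dots,x_n$. Let $0<s<s'\le1$. If the worst-case expected excess risk on $\mathcal H_{s'}$ is at most $n^{-s'/(2s'+d)+o(1)}$, then the one on $\mathcal H_s$ is at least $n^{-s/(2s'+d)-o(1)}$.*

The value of $\alpha$ in (i) is strictly decreasing in $\beta$, so no $\alpha$ serves two exponents. The formula would be independent of $\beta$ only for $\ell=d/4$, where it gives $\alpha=1/2$. Part (ii) covers least squares SVMs with any label-independent kernel and regularization, including the critical kernel. They miss the rate $n^{-s/(2s+d)}$, which the rank SVM attains up to logarithms for every $s\le1$.

*Remark 1.* Adaptive rates of this type are known for classifiers with a built-in selection step. The closest are the dyadic decision trees of Scott and Nowak [9], whose penalty charges a cell about the square root of its mass divided by $n$, and the adaptive nearest neighbor rule of [10], which tests each scale for significance in the spirit of Lepski [11]. Tarigan and van de Geer [7] obtained adaptation for the hinge loss with an $\ell_1$ penalty. What is new here, to our knowledge, is that one squared Hilbert norm with a deterministic weight suffices.

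For Gaussian SVMs tuned on a validation set, Hamm and Steinwart [5] obtain the exponent $\vartheta$ with $\varrho$ the box dimension of the *support* of $P_X$. Corollary 2 matches this without tuning, and has a larger exponent whenever the decision boundary has smaller dimension than the support.

Our method borrows the comparison arguments used for obstacle problems [12]. Maximum principles also appear in graph-based learning [13], and partitions by ranks are classical [14, Chap. 21].

*Remark 2.* We do not treat SVMs with offset, and we have not optimized constants or logarithms. The results do not exploit smoothness beyond $s=1$. The restriction $m\le4$ comes from Proposition 2 below, and we do not know whether Corollary 1 holds for $u(x)=x$ when $d\ge5$.

*Example 1 (Geometric noise).* Suppose that $P$ has noise exponent $q$ and geometric noise exponent $a\in(0,\infty)$ in the sense of [15]. After rescaling, this is the setting of [3, Example 1]. The geometric condition reads $\int|\theta|e^{-\tau_x^2/t}dP_X\le ct^{ad/2}$, where $\tau_x\le\operatorname{dist}(x,X_\mp)$ on $X_\pm$. Taking $t=r^2$ gives (4) with $\beta=ad$. Corollary 2 with $\varrho=d$ therefore yields the exponent

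$$\frac{a(q+1)}{a(q+2)+q+1}.$$

The exponents in [3], which require knowledge of $a$ and $q$, are below $\frac{a(q+1)}{(a+1)(q+2)}$ for every Sobolev order.

*Example 2 (Hölder classes in any dimension).* If $\eta$ is $s$-Hölder and (1) holds, then $|\theta|\le Cr^s$ on $\{\Delta<r\}$, so that $\beta=s(q+1)$. For arbitrary marginals the rank SVM thus has the exponent $\frac{s(q+1)}{s(q+2)+d}$ of [8, Thm. 4.1].

Suppose in addition that $P_X$ is $A$-regular on its support and that $sq<d$. Each mixed cube of side $r$ contains the center of a ball of radius $r$ and mass at least $r^d/A$ on which $|\theta|\le Cr^s$. These balls have bounded overlap, so (1) gives $\varrho=d-sq$. The exponent then becomes $\frac{s(q+1)}{2s+d}$.

## 3 Prerequisites

Fix $m$, $u$ and $h\le1/2$ as in Definition 2, and write

$$\kappa(w):=(h^2+|w|^2)^{-m/4},\qquad X(z,r):=\{x\in X:|u(x)-z|<r\}.$$

The *potential* of a finite signed measure $\mu$ on $X$ is

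$$K\mu(z):=\int\kappa(z-u(x))\,d\mu(x),\qquad z\in\mathbb R^m .$$

For a distribution $Q$ on $X\times Y$ let $Q^\pm:=Q(\cdot\times\{\pm1\})$ and $\sigma_Q:=Q^+-Q^-$. In particular, $\sigma_P=\theta P_X$.

The general representer theorem [4, Thm. 5.8] states that $2\lambda f_{Q,\lambda}=\mathbb E_Q\,a(x,y)\,y\,k(x,\cdot)$ for a measurable function $a$ with values in $[0,1]$. Here $a=1$ if $yf_{Q,\lambda}(x)<1$, and $a=0$ if $yf_{Q,\lambda}(x)>1$. With $\nu_Q^\pm:=(1-a(\cdot,\pm1))Q^\pm$ this takes the following form.

**Proposition 1.** *We have $f_{Q,\lambda}=F_Q\circ u$, where*

$$2\lambda F_Q=K(\sigma_Q-\nu_Q^++\nu_Q^-)\qquad\text{and}\qquad 0\le\nu_Q^\pm\le Q^\pm.$$

*The measure $\nu_Q^\pm$ is concentrated on $\{\pm f_{Q,\lambda}\ge1\}$, and $Q^\pm-\nu_Q^\pm$ is concentrated on $\{\pm f_{Q,\lambda}\le1\}$.*

Next we recall the complete maximum principle for Riesz potentials (see [16, 17]).

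**Proposition 2.** *Let $m\le4$ and $G(w):=|w|^{-m/2}$. If $\varphi,\chi\ge0$ are bounded and compactly supported on $\mathbb R^m$, and $G*(\varphi-\chi)\le b$ on $\operatorname{supp}\varphi$ for some $b\ge0$, then $G*(\varphi-\chi)\le b$ everywhere.*

Indeed, $G$ is a multiple of the Green function of the isotropic stable process of index $m/2\le2$. Before this process enters $\operatorname{supp}\varphi$ it sees only nonpositive values of $\varphi-\chi$, and the strong Markov property at the entrance time gives the claim.

The third fact follows from the two relative deviation inequalities of Vapnik and Chervonenkis [18, Thm. 5.1].

**Proposition 3.** *Let $\mathcal C$ be a class of subsets of $X\times Y$ of VC dimension $v$, and let $\varepsilon>0$. With probability at least $1-8(2n+1)^ve^{-n\varepsilon^2/4}$, all $E\in\mathcal C$ satisfy $|\sqrt{T(E)}-\sqrt{P(E)}|\le\varepsilon$.*

Finally, call a measure $\mu\ge0$ on $X$ *$M$-spread* if $\mu(X(z,r))\le Mr^m$ for all $z\in\mathbb R^m$ and $r\ge h$. Such a measure has total mass at most $CM$. Summing over dyadic shells gives, for $r\ge h$ and an absolute constant $C$,

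$$\int_{X(z,r)}(h+|u-z|)^{-m/2}d\mu\le CMr^{m/2},\qquad \int_{X\setminus X(z,r)}|u-z|^{-m-1}d\mu\le \frac{CM}r, \tag{6}$$

$$\int(h+|u-z|)^{-m}d\mu\le CM\log(1/h). \tag{7}$$

## 4 A Maximum Principle for SVMs

Everything in this section is deterministic. We first show that the critical kernel inherits Proposition 2 up to a small error.

**Lemma 1.** *There is an absolute constant $c_0$ such that the following holds with $D_M:=c_0Mh^{m/2}\log(1/h)$. Let $\mu,\nu$ be $M$-spread, let $\mu$ be concentrated on $S\subset X$, and suppose that $K(\mu-\nu)\le b$ on $u(S)$. Then:*

*(a) $K(\mu-\nu)\le\max\{b,0\}+D_M$ on $\mathbb R^m$.*

*(b) If $b\le-D_M$, then $\mu(X)\le\nu(X)$.*

*Proof.* Let $\psi$ be the uniform probability density on the ball of radius $h$ around $0$. We claim that

$$|(G*\psi-\kappa)(w)|+h^2\|\nabla^2\kappa(w)\|\le Ch^2(h+|w|)^{-m/2-2}\le Ch^{m/2}(h+|w|)^{-m}.$$

For $|w|\le2h$, all terms are at most $Ch^{-m/2}$. For $|w|>2h$, Taylor's formula and the symmetry of $\psi$ show that both $G*\psi$ and $\kappa$ are within $Ch^2|w|^{-m/2-2}$ of $G$. The bound on the Hessian follows by differentiation, and the last inequality uses $m\le4$.

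Let $\varphi$ and $\chi$ be the convolutions of $\psi$ with the images of $\mu$ and $\nu$ under $u$. Put $v:=K(\mu-\nu)$ and $\tilde v:=G*(\varphi-\chi)$. By (7),

$$|v-\tilde v|\le D\qquad\text{and}\qquad h^2\|\nabla^2v\|\le D,\qquad\text{where } D:=CMh^{m/2}\log(1/h).$$

Suppose that $s:=\sup\tilde v>0$. By Proposition 2 and continuity, $s$ is attained at some $z^*\in\operatorname{supp}\varphi$. There is a point $z_0$ in the closure of $u(S)$ with $|z_0-z^*|\le h$. The bound on the Hessian gives

$$b\ge v(z_0)\ge2v(z^*)-v(2z^*-z_0)-D\ge2(s-D)-(s+D)-D=s-4D .$$

Hence $\tilde v\le\max\{b+4D,0\}$ in all cases, and (a) follows with $D_M:=5D$. In case (b) we get $\tilde v\le0$, while $|z|^{m/2}\tilde v(z)\to\mu(X)-\nu(X)$ as $|z|\to\infty$. □

As a consequence, the SVM is controlled in the supremum norm by a *linear* statistic of the data.

**Proposition 4.** *If $Q$ and $Q'$ have $M$-spread marginals, then $2\lambda\|F_Q\|_\infty\le2\lambda+D_M$ and*

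$$2\lambda\|F_Q-F_{Q'}\|_\infty\le2\|K(\sigma_Q-\sigma_{Q'})\|_\infty+3D_M .$$

*Proof.* We have $2\lambda F_Q=K\big((Q^+-\nu_Q^+)-(Q^--\nu_Q^-)\big)$, and the first measure is concentrated on $\{f_{Q,\lambda}\le1\}$. Lemma 1 gives $2\lambda F_Q\le2\lambda+D_M$. The lower bound is symmetric.

With $\xi:=K(\sigma_Q-\sigma_{Q'})$ we have

$$2\lambda(F_Q-F_{Q'})-\xi=K\big((\nu_Q^-+\nu_{Q'}^+)-(\nu_Q^++\nu_{Q'}^-)\big).$$

The first measure on the right is concentrated on $\{f_{Q,\lambda}\le-1\}\cup\{f_{Q',\lambda}\ge1\}$. On the image of this set under $u$, the first assertion bounds the left side by $D_M+\|\xi\|_\infty$. By Lemma 1, applied with $2M$, the left side is at most $3D_M+\|\xi\|_\infty$ everywhere. Exchanging $Q$ and $Q'$ finishes the proof. □

It remains to study the infinite sample SVM. For the rest of this section we assume that

$$P_X\text{ is }A\text{-spread},\qquad P_X(X(z,r))\ge r^m/A\quad\text{for all }z\in u(X),\ h\le r\le1. \tag{8}$$

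The next lemma is the core of the argument. It shows that $f_{P,\lambda}$ follows the evidence in any ball, whatever the labels outside the ball may be.

**Lemma 2.** *There are constants $C_0,c_1$ depending only on $A$ such that the following holds. Let $\lambda\ge c_1h^{m/2}\log(1/h)$, $z_0\in\mathbb R^m$ and $\lambda^{2/m}/8\le r\le1$. Put*

$$S:=\{x\in X(z_0,r/100):f_{P,\lambda}(x)\le1/2\}.$$

*Then*

$$\int_S\theta_+\,dP_X\le36\int_{X(z_0,r)}\big(C_0\lambda r^{-m/2}-\theta\big)_+dP_X .$$

*Proof.* In Step 1 we will fix a number $\varepsilon\in(0,1/100)$ depending only on $A$. Put $C_0:=4\varepsilon^{-m/2}$, $t:=C_0\lambda r^{-m/2}$ and $B:=X(z_0,r)$, and define

$$\gamma:=\theta_+\mathbf 1_SP_X,\qquad \zeta:=(t-\theta)_+\mathbf 1_BP_X .$$

We have to show that $\gamma(X)\le36\,\zeta(X)$.

Note that $t\le64C_0$. All measures to which we apply Lemma 1 are at most $17(2+t)P_X$, so they are $M$-spread for some $M$ depending only on $A$. We choose $c_1$ so large that $D_M\le\lambda/8$ and $\varepsilon r\ge h$.

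We start with a comparison inequality. Let $\mu\ge0$ be concentrated on $B$ and satisfy $\mu-\zeta\le\sigma_P$ on $B$. Define

$$V:=\sup K(\mu-\zeta),\qquad V_{\rm out}:=\sup_{|z-z_0|\ge r}K\mu(z).$$

By Proposition 1, the function $K(\mu-\zeta)-2\lambda F_P$ is the potential of

$$\big(\nu_P^++\theta_-\mathbf 1_{X\setminus B}P_X\big)-\big(\nu_P^-+\theta_+\mathbf 1_{X\setminus B}P_X+\mathbf 1_B(\sigma_P+\zeta-\mu)\big).$$

Both brackets are nonnegative measures, and the first is concentrated on $\{f_{P,\lambda}\ge1\}\cup(X\setminus B)$. On the images of these two sets the function is at most $V-2\lambda$ and $V_{\rm out}+2\lambda+D_M$, respectively, where the second bound uses Proposition 4. Lemma 1 gives

$$K(\mu-\zeta)-2\lambda F_P\le\max\{V-2\lambda,\ V_{\rm out}+2\lambda\}+\lambda/4\qquad\text{on }\mathbb R^m. \tag{9}$$

*Step 1: $K\zeta\ge\lambda/2$ on $u(S)$.* Fix $z\in u(S)$ and let

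$$\omega:=(\varepsilon r+|u-z|)^{-m/2},\qquad \mu_0:=\omega\mathbf 1_{X(z,r/4)}P_X,\qquad L:=K\mu_0(z).$$

Since $\kappa(z-u)\ge\omega$, assumption (8) yields

$$L\ge\int_{\varepsilon r}^{r/4}m(\varepsilon r+s)^{-m-1}P_X(X(z,s))\,ds\ge\frac{m}{2^{m+1}A}\log\frac1{4\varepsilon}. \tag{10}$$

We claim that there is a $C_2\ge1$, depending on $A$ but not on $\varepsilon$, such that

$$K\mu_0\le L+C_2\ \text{ everywhere},\qquad K\mu_0(z')\le C_2\ \text{ if }|z'-z_0|\ge r. \tag{11}$$

For the second bound, note that $|z'-u|\ge r/2$ on $X(z,r/4)$, and that $\mu_0(X)\le Cr^{m/2}$ by (6).

For the first bound, fix $z'$ and put $a:=\max\{|z'-z|,h\}$. At every point, one of the factors $\omega$ and $\kappa(z'-u)$ is at most $Ca^{-m/2}$. By (6), each factor has integral at most $Ca^{m/2}$ over $X(z,2a)$. So this set contributes at most $C$ to $K\mu_0(z')$. Outside this set the mean value theorem gives

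$$\omega\,|\kappa(z'-u)-\kappa(z-u)|\le Ca|u-z|^{-m-1},$$

and the integral of the right side is at most $C$ by (6). This proves (11).

By (10) we can fix $\varepsilon$ such that $L\ge31C_2$. Let $\mu:=4\lambda\mu_0/(L+C_2)$. Then $\mu\le t\mathbf 1_BP_X$, so that $\mu-\zeta\le\sigma_P$ on $B$. Furthermore, $V\le4\lambda$, $V_{\rm out}\le\lambda/8$ and $K\mu(z)\ge4\lambda-\lambda/8$. Since $2\lambda F_P(z)\le\lambda$, inequality (9) at $z$ gives

$$4\lambda-\lambda/8-K\zeta(z)-\lambda\le2\lambda+\lambda/8+\lambda/4 .$$

Hence $K\zeta(z)\ge\lambda/2$.

*Step 2: if $\gamma(X)>36\,\zeta(X)$, then $K(\gamma-\zeta)\le7\lambda$.* We use (9) with $\mu:=\gamma$, which is allowed because $\zeta\ge\theta_-\mathbf 1_BP_X$.

Let $s:=r/100\ge h$. On the ball of radius $s$ around $z_0$ we have $K\gamma\ge(3s)^{-m/2}\gamma(X)$. The Lebesgue average of $K\zeta$ over this ball is at most $2s^{-m/2}\zeta(X)$. Since $3^{m/2}\le9$, it follows that

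$$V\ge\tfrac12(3s)^{-m/2}\gamma(X).$$

On the other hand, $V_{\rm out}\le(r/2)^{-m/2}\gamma(X)$, and therefore $V_{\rm out}\le2(6/100)^{m/2}V\le V/2$.

We may assume that $V>\lambda/8$. By Lemma 1(a), the supremum of $K(\gamma-\zeta)$ over $u(S)$ is then at least $V-\lambda/8$. Evaluating (9) on $u(S)$ gives

$$V-\tfrac{11}{8}\lambda\le\max\{V-2\lambda,\ V/2+2\lambda\}.$$

The left side exceeds the first entry of the maximum, so it is at most the second. This yields $V\le7\lambda$.

*Step 3.* Suppose that $\gamma(X)>36\,\zeta(X)$. By Steps 1 and 2,

$$K(\gamma-17\zeta)\le7\lambda-8\lambda=-\lambda\qquad\text{on }u(S).$$

Lemma 1(b) now gives $\gamma(X)\le17\,\zeta(X)$, which is a contradiction. □

Averaging the lemma over balls gives a global bound.

**Proposition 5.** *Assume (8) and $\lambda\ge c_1h^{m/2}\log(1/h)$, and let $f$ be measurable with $\|f-f_{P,\lambda}\|_\infty\le1/2$. Let $\phi:\mathbb R^m\to[-1,1]$ be $1$-Lipschitz, and write $\rho:=|\phi\circ u|$ and $g:=\operatorname{sign}(\phi\circ u)$. Then for all $r\ge\lambda^{2/m}$,*

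$$\mathcal E_P(f)\le\int_{\{\rho<r\}}|\theta|\,dP_X+C\int_{\{\rho\ge r/2\}}\big(25C_0\lambda\rho^{-m/2}-g\theta\big)_+dP_X,$$

*where $C$ is an absolute constant.*

*Proof.* Denote the last integrand by $J$. At points with $g\theta\le0$ we have $|\theta|\le J$. If $g\theta>0$ and $f$ has the wrong sign, then $gf_{P,\lambda}\le1/2$. It therefore suffices to bound $e(\{\rho\ge r\})$ for the measure

$$e:=(g\theta)_+\mathbf 1_{\{gf_{P,\lambda}\le1/2\}}P_X .$$

Let $z\in\mathbb R^m$ satisfy $|\phi(z)|\ge3r/4$. On $X(z,|\phi(z)|/4)$ the function $g$ is constant, and $\frac34|\phi(z)|\le\rho\le\frac54|\phi(z)|$. Lemma 2, with the labels exchanged if $\phi(z)<0$, gives

$$e\big(X(z,|\phi(z)|/400)\big)\le36\int_{X(z,|\phi(z)|/4)}J\,dP_X .$$

We multiply by $|\phi(z)|^{-m}$, integrate over all such $z$, and apply Fubini's theorem.

On the left, a point $x$ with $\rho(x)\ge r$ is counted for all $z$ within distance $\rho(x)/800$ of $u(x)$. Its total weight is thus bounded below by a positive absolute constant. On the right, $x$ is counted only if $\rho(x)\ge r/2$, and only for $z$ with $|z-u(x)|\le\rho(x)/3$ and $|\phi(z)|\ge\frac45\rho(x)$. Its total weight is thus bounded above by an absolute constant. □

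## 5 Proofs of the Upper Bounds

We first treat the probabilistic step that both theorems share. Let $\mathcal C$ consist of the sets $E\times Y'$ with $Y'\subset Y$. Here $E$ is a ball in the case of Theorem 1, and an order interval in the case of Theorem 2. If ties are broken at random, $X$ is understood to include the additional coordinate. The VC dimension of $\mathcal C$ is bounded by an absolute constant. Hence, for large $c_*$, Proposition 3 shows that

$$\big|\sqrt{T(E')}-\sqrt{P(E')}\big|\le h^{m/2}/4\qquad\text{for all }E'\in\mathcal C \tag{12}$$

with probability at least $1-e^{-nh^m/100}$. In both cases the sets $X(z,r)\times Y'$ belong to $\mathcal C$. For the rank SVM this holds because $u$ is monotone.

**Lemma 3.** *If (8) and (12) hold, then $\|f_{T,\lambda}-f_{P,\lambda}\|_\infty\le C\lambda^{-1}h^{m/2}\log(1/h)$, where $C$ depends only on $A$.*

*Proof.* By (12), the marginal $T_X$ is $(\sqrt A+1)^2$-spread. For $0<v<h^{-m/2}$, the set $E_v:=\{x:\kappa(z-u(x))>v\}$ has the form $X(z,s)$ with $s\le v^{-2/m}$. Hence $P_X(E_v)\le\min\{1,Av^{-2}\}$. Applying (12) to both labels gives

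$$|K(\sigma_T-\sigma_P)(z)|\le\int_0^{h^{-m/2}}|(\sigma_T-\sigma_P)(E_v)|\,dv\le C\int_0^{h^{-m/2}}\Big(h^{m/2}\min\{1,v^{-1}\}+h^m\Big)dv .$$

The right side is at most $Ch^{m/2}\log(1/h)$, and Proposition 4 applies. □

*Proof (of Theorem 1).* Regularity implies (8). On the event (12), Lemma 3 gives the first assertion. For large $c_*$ its right side is at most $1/2$, and then Proposition 5 gives (3). □

*Proof (of Theorem 2).* Fix a training set that satisfies (12) and whose inputs are distinct after tie-breaking, as is almost surely the case. This fixes $u$, so that Section 4 applies. We write $f_{P,\lambda}$ for the infinite sample solution with this kernel.

The image of $T_X$ under $u$ is uniform on $\{1/n,\dots,1\}$, and $h\ge2/n$ for large $c_*$. For $r\ge h$ we thus have $T_X(X(z,r))\le3r$. If moreover $z\in[0,1]$ and $r\le1$, we also have $T_X(X(z,r))\ge r/2$. By (12), condition (8) holds with $A=5$. Lemma 3 shows that Proposition 5 applies to $f_{T,\lambda}$, with absolute constants.

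Let $g\in\mathcal G_N$ be constant on the intervals $I_1,\dots,I_N$, and let $Z$ be the set of the numbers $\max u(I_j)$. Since $u$ is monotone, the preimage of each component of $\mathbb R\setminus Z$ lies in a single $I_j$. We can therefore choose a sign on each component such that

$$\phi(z):=\pm\min\{1,\operatorname{dist}(z,Z)\}$$

satisfies $\operatorname{sign}(\phi\circ u)=g$ wherever $\rho:=|\phi\circ u|$ is positive. The function $\phi$ is $1$-Lipschitz, and

$$P_X(\rho<s)\le5Ns\qquad\text{for all }s\ge h. \tag{13}$$

We apply Proposition 5 with $r:=\lambda^2\ge2h$. By (13), the first integral is at most $5N\lambda^2$. With $\tau:=25C_0\lambda\rho^{-1/2}$, the second integrand satisfies

$$(\tau-g\theta)_+\le2(-g\theta)_++(t-|\theta|)_++(\tau-t)_+ .$$

The first two terms have integrals at most $2\mathcal E_P(g)$ and $tP_X(|\theta|<t)$. For the third, (13) gives

$$\int_{\{\rho\ge r/2\}}(\tau-t)_+dP_X=\int_t^\infty P_X(\rho\ge r/2,\ \tau>v)\,dv\le\int_t^\infty\frac{CN\lambda^2}{v^2}\,dv=\frac{CN\lambda^2}{t}.$$

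Since $t\le1$, this proves (5). □

Under (2), the exceptional probabilities decay faster than every power of $n$. Since $\mathcal E_P\le1$, they do not affect the corollaries. For the same reason we may assume below that $n$ is large.

*Proof (of Corollary 1).* Write $t:=C\lambda_n(r/2)^{-d/2}$, with $C$ from (3).

For (i), take $r:=\lambda_n^{2/(2s+d)}$ and

$$\phi:=\operatorname{sign}\theta\cdot\min\big\{1,\operatorname{dist}(\cdot,\{|\theta|\le t\})\big\}.$$

This function is $1$-Lipschitz because $\theta$ is continuous. The second integral in (3) vanishes. On $\{|\phi|<r\}$ we have $|\theta|\le t+C'r^s\le C''r^s$, so the first integral is at most a multiple of $r^{s(q+1)}$.

For (ii), take

$$\phi:=\tfrac12\min\{1,\operatorname{dist}(\cdot,X_-)\}-\tfrac12\min\{1,\operatorname{dist}(\cdot,X_+)\},$$

which equals $\pm\Delta/2$ on $X_\pm$. By (4) and (1), the right side of (3) is at most a multiple of $r^\beta+t^{q+1}$. Now choose $r:=\lambda_n^{2(q+1)/(2\beta+d(q+1))}$.

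In both parts $r\ge\lambda_n^{2/d}$, as required. □

*Proof (of the upper bounds in Corollary 2).* With $t:=\lambda_n$, inequality (5) gives $\limsup_n\mathbb E\,\mathcal E_P(f_{T,\lambda_n})\le C\mathcal E_P(g)$ for every $g\in\bigcup_N\mathcal G_N$. The dyadic cubes generate the Borel sets, so $\mathcal E_P(g)$ can be made arbitrarily small. This proves universal consistency.

Now let $P\in\mathcal P_c(q,\beta,\varrho)$ and $r=2^{-j}$. Starting from $X$, repeatedly split every mixed dyadic cube of side greater than $r$. This produces a partition into $N\le Cr^{-\varrho}$ cubes. Let $g$ be the Bayes label on each cube that is not mixed, and $1$ on the others. The mixed cubes of the partition lie in $\{\Delta<\sqrt d\,r\}$, so that $\mathcal E_P(g)\le Cr^\beta$. With $t:=r^{\beta/(q+1)}$, inequality (5) becomes

$$\mathcal E_P(f_{T,\lambda_n})\le C\big(r^\beta+\lambda_n^2\,r^{-\varrho-\beta/(q+1)}\big).$$

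It remains to choose $j$ such that $r^\beta$ is of order $\lambda_n^{2\vartheta}$. □

## References

1. Mammen, E., Tsybakov, A.: Smooth discrimination analysis. Ann. Statist. **27** (1999) 1808–1829
2. Tsybakov, A.: Optimal aggregation of classifiers in statistical learning. Ann. Statist. **32** (2004) 135–166
3. Steinwart, I., Scovel, C.: Fast rates for support vector machines. In: COLT 2005, LNAI 3559 (2005) 279–294
4. Steinwart, I., Christmann, A.: Support Vector Machines. Springer (2008)
5. Hamm, T., Steinwart, I.: Adaptive learning rates for support vector machines working on data with low intrinsic dimension. Ann. Statist. **49** (2021) 3153–3180
6. Blanchard, G., Bousquet, O., Massart, P.: Statistical performance of support vector machines. Ann. Statist. **36** (2008) 489–531
7. Tarigan, B., van de Geer, S.: Classifiers of support vector machine type with $\ell_1$ complexity regularization. Bernoulli **12** (2006) 1045–1076
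8. Audibert, J.Y., Tsybakov, A.: Fast learning rates for plug-in classifiers. Ann. Statist. **35** (2007) 608–633
9. Scott, C., Nowak, R.: Minimax-optimal classification with dyadic decision trees. IEEE Trans. Inform. Theory **52** (2006) 1335–1353
10. Balsubramani, A., Dasgupta, S., Freund, Y., Moran, S.: An adaptive nearest neighbor rule for classification. In: Advances in Neural Information Processing Systems 32 (2019)
11. Lepski, O.: On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. **35** (1990) 454–466
12. Kinderlehrer, D., Stampacchia, G.: An Introduction to Variational Inequalities and Their Applications. Academic Press (1980)
13. Zhu, X., Ghahramani, Z., Lafferty, J.: Semi-supervised learning using Gaussian fields and harmonic functions. In: ICML (2003)
14. Devroye, L., Györfi, L., Lugosi, G.: A Probabilistic Theory of Pattern Recognition. Springer (1996)
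15. Steinwart, I., Scovel, C.: Fast rates for support vector machines using Gaussian kernels. Ann. Statist. **35** (2007) 575–607
16. Landkof, N.: Foundations of Modern Potential Theory. Springer (1972)
17. Blumenthal, R., Getoor, R.: Markov Processes and Potential Theory. Academic Press (1968)
18. Boucheron, S., Bousquet, O., Lugosi, G.: Theory of classification: a survey of some recent advances. ESAIM Probab. Stat. **9** (2005) 323–375

## Appendix

Here we prove the lower bounds. We write $a\asymp b$ if $a/b$ stays between two positive constants. In all constructions, $\theta:=0$ outside the support of $P_X$. The first proof is a standard application of Assouad's method, as in [8].

*Proof (of the lower bound in Corollary 2).* Inside $[0,1/4)^d$, choose nested families of dyadic cubes with $2^{\lfloor i\varrho\rfloor}$ cubes of side $2^{-i-2}$, for $i=0,\dots,j$. This is possible because $\varrho\le d$. The last family consists of $N\asymp r^{-\varrho}$ cubes of side $r:=2^{-j-2}$.

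Put $t:=r^{\beta/(q+1)}$ and $w:=t^q/(2N)$. In each of the $N$ cubes, spread mass $w$ uniformly over the concentric cube of side $r/2$, and let $\theta$ be either $t$ or $-t$ there. Spread the remaining mass over $[1/2,3/4]^d$, with $\theta=1$.

Condition (1) and the bound on the number of mixed cubes hold by construction. On the small cubes we have $\Delta\ge r/2$, and the integral of $|\theta|$ over them is $r^\beta/2$. On the large cube we have $\Delta\ge1/4$. Thus (4) holds as well.

Let $j$ be minimal with $nwt^2\le1/8$. Then $r^\beta\asymp n^{-\vartheta}$. Changing one of the $N$ signs changes $P^n$ by at most $(2nwt^2)^{1/2}\le1/2$ in total variation. Averaged over the signs, every classifier therefore has expected excess risk at least $Nwt/4=r^\beta/8$. □

*Proof (of Theorem 3(i)).* Let $r\asymp n^{-b}$ be the reciprocal of an even integer, where $b$ is chosen below.

First suppose that $\alpha>(\beta+2\ell)/(2\beta+d)$. Put $t:=(nr^d)^{-1/2}$. If $b$ is slightly larger than $1/(2\beta+d)$, then $t\to0$ and $\lambda_nr^{-2\ell}=o(t)$. Let $P_X$ be uniform on the centers of the $r^{-d}$ grid cubes of side $r$, and let $\theta=t$ there.

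A sum of disjoint bumps with squared norm $O(r^{-2\ell})$ takes the majority label at every center, and so minimizes the empirical hinge risk. Comparing the SVM objective with that of this function gives

$$\sum_{x:\ \sigma_T(\{x\})<0,\ f_{T,\lambda_n}(x)\ge0}|\sigma_T(\{x\})|\le C\lambda_nr^{-2\ell}=o(t).$$

Each $\sigma_T(\{x\})$ has mean $tr^d$ and standard deviation $(1+o(1))tr^d$. By the central limit theorem, it is below $-tr^d$ with probability bounded away from zero. By the last display, only $o(r^{-d})$ of the centers where this happens can have $f_{T,\lambda_n}\ge0$. Hence the expected excess risk is at least a multiple of $t$, which exceeds $n^{-\beta/(2\beta+d)}$ by a power of $n$.

Now suppose that $\alpha<(\beta+2\ell)/(2\beta+d)$, and choose $b$ with

$$\frac\alpha{\beta+2\ell}<b<\min\Big\{\frac\alpha\beta,\frac1{2\beta+d}\Big\}.$$

In each grid cube of side $r$ in $[0,1/2)^d$, place a scaled copy of a fixed set of $\ell+1$ equally spaced collinear interior points. Give them alternating noise-free labels. Positive points get mass $r^{\beta+d}$ and negative points get mass $r^{\beta+d}/\log n$. The remaining mass is put on the point $(3/4,\dots,3/4)$, with label $1$. Then (4) holds. With probability tending to one, all empirical masses are within a factor two of the true ones.

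On this event, comparison with the constant function $1$ bounds the SVM objective by $C\lambda_n+Cr^\beta/\log n$. So the empirical hinge risk is $o(r^\beta)$, and $\|f_{T,\lambda_n}\|_H^2=o(r^{-2\ell})$. Consequently, all but $o(r^{-d})$ cubes have two properties: $f_{T,\lambda_n}\ge1/2$ at their positive points, and the squared Sobolev seminorm of order $\ell$ on the cube is $o(r^{d-2\ell})$.

By the Bramble–Hilbert lemma, the $\ell$-th difference of $f_{T,\lambda_n}$ along the points of such a cube is $o(1)$. If $f_{T,\lambda_n}\le0$ held at all its negative points, this difference would have modulus at least $1/2$. So each such cube contains a misclassified point. The excess risk is therefore at least a multiple of $r^\beta/\log n$, which again exceeds $n^{-\beta/(2\beta+d)}$ by a power of $n$. □

*Proof (of Theorem 3(ii)).* Let $\varepsilon>0$ be small and put $t:=n^{-s'/(2s'+d)+\varepsilon}$. Write $|W|$ for the Euclidean norm of the weight vector. The law of $(x,x_1,\dots,x_n)$ is the same for all distributions considered, and we condition on these variables.

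First let $\theta$ be identically $t$ or identically $-t$. For large $n$, the centered variable $Z:=f_T(x)-\theta\sum_iW_i$ has variance at least $|W|^2/2$ and fourth moment at most $C|W|^4$. By Hölder's inequality, $\mathbb EZ_+=\mathbb EZ_-$ is at least a multiple of $|W|$. The Paley–Zygmund inequality then gives an absolute constant $c_2>0$ such that, if $W\ne0$, each of the events $\pm Z>c_2|W|$ has probability at least $c_2$. If $W=0$, the prediction is wrong for one of the two distributions. Put

$$\Omega:=\Big\{t\sum_iW_i>c_2|W|\Big\}.$$

The two expected excess risks thus add up to at least $c_2t\Pr(\Omega^c)$. Both distributions lie in $\mathcal H_{s'}$, so the assumption forces $\Pr(\Omega)\to1$.

Now partition $X$ into cubes $E$ of side $r\asymp n^{-1/(2s'+d)-3\varepsilon/d}$, so that $nr^d=o(t^{-2})$. Let $\psi_E:\mathbb R^d\to[0,1]$ be $4/r$-Lipschitz, vanish outside $E$, and equal $1$ on the concentric cube $E'$ of side $r/2$. For signs $\epsilon_0,\epsilon_E$ put

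$$\theta:=a\Big(\epsilon_0+2\sum_E\epsilon_E\psi_E\Big),\qquad a:=r^s/4 .$$

These distributions belong to $\mathcal H_s$, and $\epsilon_E\theta\ge a$ on $E'$. For small $\varepsilon$ we have $a/t\to\infty$.

By Markov's inequality, the following holds with probability $2^{-d}-o(1)$: the event $\Omega$ occurs, $x$ lies in some $E'$, and $E$ contains at most $(c_2/4t)^2$ training inputs. In this situation compare the choices $(\epsilon_E,\epsilon_0)=(1,-1)$ and $(-1,1)$, with the other signs fixed. The mean of $f_T(x)$ under the first choice minus its mean under the second equals

$$4a\sum_iW_i\psi_E(x_i)-2a\sum_iW_i\le-\frac{c_2a}{t}|W|\le-4|W|$$

for large $n$, by the Cauchy–Schwarz inequality. However, the correct label is $1$ under the first choice and $-1$ under the second. One of the two means therefore lies at distance at least $2|W|$ on the wrong side of zero. Since the variances are at most $|W|^2$, the corresponding error probability is at least $3/4$.

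Averaging over all signs, the expected excess risk is at least a multiple of $a\asymp n^{-s/(2s'+d)-3s\varepsilon/d}$. As $\varepsilon$ was arbitrary, the assertion follows. □
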